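\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\normal}{{\sf N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Lte}{\mathcal{L}_{\rm te}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\vomega}{\bm{\omega}}
\newcommand{\vdelta}{\bm{\delta}}
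\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bSigma}{\bm{\Sigma}}

\title{The Optimal Staircase of Non-Linear Feature Learning\\ with One Gradient Step in Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the sample size $n$, the dimension and the width are proportional, a gradient step of size $n^\alpha$, $0<\alpha<1/2$, on the first layer of a two-layer network is known to create polynomial features of degree up to $1/(1-2\alpha)$. We determine how far this can be improved for ReLU networks with random hidden biases. The answer is $4/(1-2\alpha)$. For the lower bound, we show that no higher degree can be fitted by any readout, however large its norm, after any update of this size from any unit-norm initialization that is independent of the teacher. The update itself may know the teacher. For the upper bound, we give an initialization with repeated neurons from which one ordinary gradient step and ridge regression reach every lower degree, and we compute the test error. With ridge penalty $n^{-\kappa}$ or larger, the optimal cutoff is $\min\{1+\kappa,4\}/(1-2\alpha)$. In particular, quartic features can be learned for every $\alpha>0$, whereas independently initialized neurons require $\alpha\ge3/8$.
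\end{abstract}

\section{Introduction}

A two-layer network whose first layer is frozen at random initialization can only fit the linear part of a single-index target, if its width is proportional to the dimension \cite{GMMM21}. A single gradient step on the first layer removes this limitation \cite{BES22,DLS22}, provided that the step is large enough.

Moniri, Lee, Hassani and Dobriban \cite{MLHD24} quantified ``large enough''. For a step size $\eta\asymp n^\alpha$, they found that a feature of degree $k$ separates from the bulk of the feature matrix once $\alpha>\frac{k-1}{2k}$, or equivalently once
\begin{equation}\label{eq:old}
k(1-2\alpha)<1.
\end{equation}
The test error is therefore a staircase in $\alpha$. Later work has extended and refined this picture \cite{DD25,YMS26}, with the same thresholds for isotropic data.

These results describe one procedure, with independently initialized neurons and a fixed ridge penalty. Under that procedure each neuron moves a distance of about $t=n^{\alpha-1/2}$. The results do not say what else a movement of this size could achieve. We ask:

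\begin{quote}
\textit{Are the thresholds \eqref{eq:old} forced by the size of the step? If they are not, what is the highest degree that any initialization, update and readout can reach, and does one gradient step reach it?}
\end{quote}

We answer these questions for the ReLU activation. We use the model of \cite{MLHD24} with one addition, taken from \cite{DLS22}: the hidden neurons receive random biases after the gradient step. The biases alone do not improve \eqref{eq:old}, as we show.

\paragraph{Main Contributions.}
\begin{itemize}
\item In Section~\ref{sec:lower}, we prove an inequality for networks of $N$ ReLU neurons with random biases. If every neuron has cosine at most $t\ge 1/N$ with a unit vector $\vu$, then the correlation of the network with $H_k(\vu^\top\vx)$ is at most $N^{2+o(1)}t^k$ (Theorem~\ref{thm:ineq} and Corollary~\ref{cor:random}). The inequality holds in every dimension, for arbitrary directions and unbounded output weights.

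\item We deduce that no update of size $n^{\alpha-1/2}$ learns a degree with $k(1-2\alpha)>4$. We also show that \eqref{eq:old} cannot be improved if the neurons are initialized independently, or if the ridge penalty is fixed (Theorem~\ref{thm:lower}).

\item In Section~\ref{sec:upper}, we show that the constant $4$ is attained. From an initialization with repeated neurons, one gradient step and ridge regression with penalty $n^{-\kappa}$, $0\le\kappa<3$, learn exactly the degrees with $k(1-2\alpha)<1+\kappa$. We give the test error explicitly (Theorem~\ref{thm:upper}). So the staircase can be compressed by a factor of four, and by no larger factor (Corollary~\ref{cor:staircase}).
\end{itemize}

\subsection{Related Works}

\paragraph{One-step feature learning.}
The rank-one structure of the first gradient was established in \cite{BES22}, and \cite{DKL23} determined which directions it can find. The closest work to ours is \cite{MLHD24}. Its polynomial hierarchy was extended to Gaussian mixtures in \cite{DD25} and to spiked anisotropic inputs in \cite{YMS26}. The latter paper shows that the monomial expansion of \cite{MLHD24} needs lower-order correction terms, while the step size windows are unchanged. Our proofs use neither expansion. The case $\alpha=1/2$ is treated in \cite{CPD24,DPC24}, and a second gradient step in \cite{MH26}. Like \cite{DPC24}, we initialize the second layer with finitely many values. To our knowledge, it had not been shown that \eqref{eq:old} can be beaten, nor by how much.

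\paragraph{Lower bounds for shallow networks.}
Lower bounds for random features use a bound on the output weights \cite{YS19}, or the independence of the features from the target \cite{GMMM21,KMS20}. The last two parts of Theorem~\ref{thm:lower} follow these lines. Our main inequality assumes neither property. It is closer to arguments that count linear pieces along a line \cite{Yar17,SS17}, and to the recovery of neurons from their kinks \cite{RK20}. However, a typical segment parallel to $\vu$ meets about $Nt$ kinks, so counting pieces there suggests only $N\gtrsim1/t$. We obtain $N\ge t^{-k/2+o(1)}$.

\paragraph{Finite differences of neurons.}
Producing polynomials by differencing a smoothed activation in its weights is classical \cite{LLPS93,Mha96}, and our upper bound uses this idea. Higher-order Taylor terms around the initialization are isolated by other means in \cite{BL20}. Initializations with repeated neurons are studied in \cite{BGS20}.

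\section{Preliminaries}

{\bf Notation}. We write $[N]=\{1,\dots,N\}$ and $z_+=\max\{z,0\}$. The standard Gaussian density is $\gamma$, and $H_k$ is the probabilist's Hermite polynomial of degree $k$. For functions on $\R^d$, $\langle f,g\rangle$ and $\|f\|$ refer to $L^2(\normal(0,\bI_d))$, with all weights held fixed. We use $o_\sP$, $O_\sP$ and $\to_P$ for statements in probability. ``With high probability'' means with probability $1-o(1)$.

\subsection{Problem Setting}

We observe $2n$ independent samples with
\[
\vx\sim\normal(0,\bI_d),\qquad y=f_\star(\vx)+\ep,\qquad \ep\sim\normal(0,\sigma_\ep^2)\ \text{independent of }\vx .
\]
The activation is the centered ReLU $\sigma(z)=z_+-1/\sqrt{2\pi}$, which is the one simulated in \cite{MLHD24}. The initial network is $f_0(\vx)=N^{-1/2}\va_0^\top\sigma(\bW_0\vx)$, where $\bW_0\in\R^{N\times d}$ has unit rows $\vw_{0,i}$. One gradient step on the first $n$ samples, in the normalization of \cite{MLHD24}, gives the matrix $\bW$ with rows
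\begin{equation}\label{eq:step}
\vw_i=\vw_{0,i}+\frac{\eta\,a_{0,i}}{n}\sum_{\mu=1}^n\big(y_\mu-f_0(\vx_\mu)\big)\,\sigma'(\vw_{0,i}^\top\vx_\mu)\,\vx_\mu .
\end{equation}
Biases $b_1,\dots,b_N$ are then drawn. A readout $\va\in\R^N$ defines a predictor and its test error,
\[
f_{\va}(\vx)=\sum_{i=1}^N a_i\,\sigma(\vw_i^\top\vx-b_i),\qquad
\Lte(\va)=\sigma_\ep^2+\|f_\star-f_{\va}\|^2 .
\]
The ridge readout is computed from the remaining samples:
\begin{equation}\label{eq:ridge}
\hat\va=\operatorname*{arg\,min}_{\va\in\R^N}\ \frac1n\sum_{\mu=n+1}^{2n}\big(y_\mu-f_{\va}(\vx_\mu)\big)^2+\lambda\|\va\|_2^2 .
\end{equation}

\subsection{Conditions}

Throughout, $\alpha\in(0,1/2)$ is fixed.

\begin{condition}[Proportional limit]\label{cond:limit}
As $n\to\infty$, $d/n\to\phi\in(0,\infty)$ and $d/N\to\psi\in(0,\infty)$.
\end{condition}

\begin{condition}[Teacher]\label{cond:teacher}
We have $f_\star(\vx)=\sigma_\star(\vbeta_\star^\top\vx)$, where $\vbeta_\star$ is uniform on the unit sphere, and $\sigma_\star=\sum_{k\ge1}c_{\star,k}H_k$ is a fixed non-zero Lipschitz function.
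\end{condition}

The teacher of \cite{MLHD24} has $\vbeta_\star\sim\normal(0,\bI_d/d)$, and we have normalized this vector. We set
\[
c_\star^2=\sum_{k\ge1}k!\,c_{\star,k}^2,\qquad s^2=c_\star^2+\sigma_\ep^2,\qquad
\rho=\frac{c_{\star,1}}{\sqrt{c_{\star,1}^2+\phi s^2}} .
\]
The number $\rho$ is the limiting cosine between $\vbeta_\star$ and the learned direction $\vbeta=\frac1n\sum_{\mu\le n}y_\mu\vx_\mu$ \cite{BES22}.

\begin{condition}[Biases]\label{cond:bias}
The $b_i$ are i.i.d.\ uniform on $[-1,1]$, independently of $\bW$, $\vbeta_\star$ and the data.
\end{condition}

Our lower bounds do not use the form of \eqref{eq:step}. They use only its size.

\begin{condition}[Update of size $\alpha$]\label{cond:update}
The matrix $\bW_0$ has unit rows and is independent of $\vbeta_\star$. For each $\delta>0$, with high probability, $\max_i\|\vw_i-\vw_{0,i}\|_2\le n^{\alpha-1/2+\delta}$.
\end{condition}

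Here $\bW$ may come from many steps of any optimizer, or be chosen with knowledge of $\vbeta_\star$. The step \eqref{eq:step} has this size whenever $\eta\asymp n^\alpha$ and $\|\va_0\|_\infty\le n^{-1/2+o(1)}$. Indeed, the data matrix has $\|\bX\|_\op=O_\sP(\sqrt n)$, and so the vector of residuals has norm at most $n^{1/2+o(1)}$ with high probability. This includes the choice $\va_0\sim\normal(0,\bI_N/N)$ of \cite{MLHD24}.

\section{Limits on the Learned Degree}\label{sec:lower}

A neuron with cosine $t$ to $\vu$ has correlation $O(t^k)$ with $H_k(\vu^\top\vx)$. A network can have a much larger correlation, because large output weights can cancel most of the other components of its neurons. Our first result limits this cancellation. It is deterministic.

\begin{theorem}[Correlation inequality]\label{thm:ineq}
Fix integers $k\ge2$ and $m\ge1$. Let $N\ge3$ and $t,h\in(0,1]$. Let $\vu,\vw_1,\dots,\vw_N\in\R^d$ be unit vectors with $|\vw_i^\top\vu|\le t$. Let $b_1,\dots,b_N\in[-2,2]$ be such that each closed interval of length $h$ contains $|b_i|$ for at most $m$ indices $i$. Then every function
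\[
f(\vx)=\text{\rm(affine function of $\vx$)}+\sum_{i=1}^Na_i(\vw_i^\top\vx-b_i)_+
\]
satisfies
\[
\big\langle f,H_k(\vu^\top\vx)\big\rangle^2\le C\,N\Big(\frac{\log N}{h}\Big)^3(t+h)^{2k}\,\|f\|^2,
\]
where $C$ depends only on $k$ and $m$.
\end{theorem}

\paragraph{Proof Idea.}
An isolated kink of strength $a_i$ contributes about $a_i^2h^3$ to $\|f\|^2$ within distance $h$ of its hyperplane. Since the biases are spread out, most of each hyperplane is free of the others. The exceptions are small clusters of almost identical neurons, whose individual weights need not be bounded at all. We bound the moments of each cluster instead, and use Kergin interpolation to show that these moments control its correlation with $H_k$.

\begin{corollary}[Random biases]\label{cor:random}
Fix $k\ge2$ and $\delta>0$. Let $\vu$ be a unit vector, $t\in(0,1]$, and let the $\vw_i$ satisfy $\frac12\le\|\vw_i\|_2\le2$ and $|\vw_i^\top\vu|\le t\|\vw_i\|_2$. Let the $b_i\in[-1,1]$ be independent, with densities bounded by $A\ge1$. With probability $1-O(1/N)$,
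\[
\big\langle f_{\va},H_k(\vu^\top\vx)\big\rangle^2\le A^3N^{4+\delta}(t+1/N)^{2k}\,\|f_{\va}\|^2\qquad\text{for all }\va\in\R^N .
\]
The implied constant depends only on $k$ and $\delta$.
\end{corollary}

We now turn to the test error. For $\Gamma\ge1$, let
\[
\mathcal{E}(\Gamma)=\sigma_\ep^2+\sum_{k:\ k(1-2\alpha)>\Gamma}k!\,c_{\star,k}^2 .
\]
This is the error of a predictor that fits the teacher exactly up to degree $\Gamma/(1-2\alpha)$ and omits the rest.

\begin{theorem}[Lower bounds on the test error]\label{thm:lower}
Let Conditions \ref{cond:limit}--\ref{cond:update} hold.
\begin{enumerate}
\item[(a)] We have $\inf_{\va\in\R^N}\Lte(\va)\ge\mathcal{E}(4)-o_\sP(1)$.
\item[(b)] If $\lambda\ge cn^{-\kappa}$ for constants $c>0$ and $\kappa\ge0$, then $\Lte(\hat\va)\ge\mathcal{E}(1+\kappa)-o_\sP(1)$.
\item[(c)] If the rows of $\bW_0$ are i.i.d.\ uniform on the sphere, then $\inf_{\va\in\R^N}\Lte(\va)\ge\mathcal{E}(1)-o_\sP(1)$.
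\end{enumerate}
Parts (b) and (c) hold for arbitrary biases in $[-1,1]$, including zero biases.
\end{theorem}

By (b) and (c), an improvement on \eqref{eq:old} requires changing both the penalty and the initialization. Part (a) limits what the two changes can achieve together.

The limit is not very sensitive to the law of the biases. Suppose that they are chosen in any way in $[-\frac12,\frac12]$, and then perturbed by independent uniform noise of the same size $n^{\alpha-1/2}$ as the update. Corollary~\ref{cor:random} applies with $A=n^{1/2-\alpha}$, and the degree cutoff $4/(1-2\alpha)$ rises by at most $3/2$.

\section{Learning Higher-Degree Polynomials with Repeated Neurons}\label{sec:upper}

\subsection{Analysis of the Test Error}

The following initialization has only $M$ distinct directions. Neurons that share a direction are separated by the gradient step, because they have different second-layer weights.

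\begin{condition}[Tied initialization]\label{cond:tied}
Fix integers $M,K\ge1$. Draw $\vomega_1,\dots,\vomega_M$ uniformly from the unit sphere, independently of each other, of the teacher and of the data. Split the neurons into classes $(j,\nu)$, with $j\in[M]$ and $\nu\in\{-K,\dots,K\}$. Each class has $\lfloor N/(M(2K+1))\rfloor$ neurons, and any remaining neurons join the class $(1,0)$. For $i$ in the class $(j,\nu)$, set
\[
\vw_{0,i}=\vomega_j,\qquad a_{0,i}=\nu/\sqrt N .
\]
\end{condition}

Both layers have the same scale as in \cite{MLHD24}, and the step \eqref{eq:step} with $\eta\asymp n^\alpha$ satisfies Condition~\ref{cond:update}.

\begin{theorem}[Test error]\label{thm:upper}
Let $\eta\asymp n^\alpha$ and $\lambda=n^{-\kappa}$ with $0\le\kappa<3$. Suppose that $\frac{1+\kappa}{1-2\alpha}$ is not an integer, and let $K$ be its integer part. Under Conditions \ref{cond:limit}--\ref{cond:bias} and \ref{cond:tied}, the gradient step \eqref{eq:step} followed by ridge regression \eqref{eq:ridge} satisfies
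\[
\mathcal{L}_K-o_\sP(1)\le\Lte(\hat\va)\le\mathcal{L}_K+\frac{C_0}{M}+o_\sP(1),
\qquad
\mathcal{L}_K=\sigma_\ep^2+c_\star^2-\sum_{k=1}^Kk!\,c_{\star,k}^2\,\rho^{2k},
\]
where $C_0$ does not depend on $M$.
\end{theorem}

The quantity $\mathcal{L}_K$ is the limiting error of the best polynomial of degree $K$ in the learned coordinate $\vbeta^\top\vx$. Thus, for large $M$, each degree $k\le K$ lowers the error by $k!\,c_{\star,k}^2\rho^{2k}$. As in \cite{MLHD24}, there is a gain only if $c_{\star,1}\ne0$.

\paragraph{Proof Idea.}
After the step, the class $(j,\nu)$ has weight vector $\vomega_j+\nu t\vv_j$, where $t=\eta/\sqrt N$ and $\vv_j$ is correlated with $\vbeta$. The class has order $N$ different biases, so it can interpolate a smooth function with error about $N^{-2}$. A $k$-th difference in $\nu$ then leaves a signal of size $t^k$ and degree $k$. The signal dominates when $t^k\gg N^{-2}$, which is the condition $k(1-2\alpha)<4$. With independent neurons, the unwanted components only average down to $N^{-1/2}$, which gives \eqref{eq:old}. The readout needed for degree $k$ has squared norm about $t^{-2k}/N$, which the penalty permits when $k(1-2\alpha)<1+\kappa$. Finally, the ridge problem has effective dimension $O(n^{(1+\kappa)/4})$, so its estimation error vanishes for $\kappa<3$.

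\subsection{The Optimal Staircase}

Theorems \ref{thm:lower} and \ref{thm:upper} have the same degree cutoff at every level of regularization.

\begin{corollary}\label{cor:staircase}
Let Conditions \ref{cond:limit}--\ref{cond:bias} hold. Let $\kappa\ge0$ and $\Gamma=\min\{1+\kappa,4\}$. Suppose that $\Gamma/(1-2\alpha)$ is not an integer, and let $K$ be its integer part.
\begin{enumerate}
\item[(a)] Every update satisfying Condition~\ref{cond:update}, with every penalty $\lambda\ge n^{-\kappa}$, has $\Lte(\hat\va)\ge\mathcal{E}(\Gamma)-o_\sP(1)$.
\item[(b)] One gradient step with $\eta\asymp n^\alpha$ from the tied initialization, with a suitable penalty $\lambda\ge n^{-\kappa}$, has
\[
\Lte(\hat\va)\le\mathcal{E}(\Gamma)+\sum_{k=1}^Kk!\,c_{\star,k}^2(1-\rho^{2k})+\frac{C_0}{M}+o_\sP(1).
\]
\end{enumerate}
\end{corollary}

If $c_{\star,1}\ne0$, the sum in (b) is $O(\phi)$. Hence the errors in (a) and (b) agree as $M\to\infty$ and then $\phi\to0$. The positions of the steps agree for every $\phi$. Degree $4k$ now appears at the step size where degree $k$ appeared before; see Table~\ref{tab}.

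\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
Degree & $2$ & $3$ & $4$ & $5$ & $6$ & $8$ & $k\ge4$\\
\midrule
Threshold \eqref{eq:old} & $1/4$ & $1/3$ & $3/8$ & $2/5$ & $5/12$ & $7/16$ & $(k-1)/(2k)$\\
Optimal threshold & $0$ & $0$ & $0$ & $1/10$ & $1/6$ & $1/4$ & $(k-4)/(2k)$\\
\bottomrule
\end{tabular}
\caption{Thresholds for the exponent $\alpha\in(0,1/2)$. An entry $0$ means that every $\alpha>0$ suffices.}
\label{tab}
\end{table}

For example, take $\alpha=0.2$. With independent neurons, no readout fits any non-linear component of the teacher. With the tied initialization and $\kappa=2.8$, ridge regression learns degrees $1$ to $6$. No update of this size learns degree $7$. For large $M$, the tied network has a strictly smaller test error than every readout on independent neurons as soon as $\sum_{k=2}^6k!\,c_{\star,k}^2\rho^{2k}>c_{\star,1}^2(1-\rho^2)$.

\section{Conclusion}

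For ReLU networks with random biases, the degree cutoff after a step of size $n^\alpha$ is at best $4/(1-2\alpha)$, and one gradient step followed by ridge regression attains it. The smaller cutoff $1/(1-2\alpha)$ is forced by independent initialization, and also by a fixed ridge penalty. It is not forced by the size of the step.

\paragraph{Future Work.}
Our lower bound needs the biases to be spread out. We do not know whether the constant $4$ holds for fully adversarial biases. We have not treated the boundary cases $k(1-2\alpha)=\min\{1+\kappa,4\}$. The results are asymptotic and use a vanishing ridge penalty, and we have not studied how large $n$ must be for the gain to be visible.

\appendix

\section{Basic Lemmas}

\begin{lemma}[Gaussian facts]\label{lem:gauss}
Let $\vx\sim\normal(0,\bI_d)$, and let $\vu,\vu'$ be unit vectors.
\begin{enumerate}
\item[(a)] $\E[H_k(\vu^\top\vx)H_q(\vu'^\top\vx)]=k!\,(\vu^\top\vu')^k\,\mathbf 1\{k=q\}$.
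\item[(b)] For $k\ge2$, $\vv\neq0$ and $b\in\R$,
\[
\E\big[(\vv^\top\vx-b)_+H_k(\vu^\top\vx)\big]=(\vv^\top\vu)^k\,\|\vv\|_2^{1-k}\,(\gamma H_{k-2})(b/\|\vv\|_2).
\]
\item[(c)] If $Q$ is a polynomial of degree at most $l$, then $\E Q(\vx)^4\le9^l(\E Q(\vx)^2)^2$.
\item[(d)] If $Y\sim\normal(\mu,v^2)$ and $r>0$, then $\sP(|Y|\le r)\le2r/\max\{|\mu|,v\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (c), see \cite[Chapters 9 and 11]{OD14}. Two integrations by parts give $\E[(Z-b)_+H_k(Z)]=\gamma(b)H_{k-2}(b)$ for $Z\sim\normal(0,1)$. Together with (a) and homogeneity, this gives (b). Part (d) is immediate if $v\ge|\mu|$ or $r\ge|\mu|/2$. Otherwise the density of $Y$ on $[-r,r]$ is at most $\sup_{v>0}\gamma(|\mu|/(2v))/v\le1/|\mu|$.
\end{proof}

\begin{lemma}[Kergin interpolation \cite{Ker80,MM80}]\label{lem:kergin}
Let $\Psi$ be smooth near the convex hull of points $\vz_1,\dots,\vz_q$ of a Euclidean space. Let $S_l=\{\theta\in[0,1]^{l+1}:\sum_j\theta_j=1\}$ carry the uniform measure of mass $1/l!$. For every $\vz\in\{\vz_1,\dots,\vz_q\}$,
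\[
\Psi(\vz)=\sum_{l=0}^{q-1}\int_{S_l}D^l\Psi(\theta_1\vz_1+\dots+\theta_{l+1}\vz_{l+1})[\vz-\vz_1,\dots,\vz-\vz_l]\,d\theta .
\]
\end{lemma}
\begin{proof}
Let $R_l$ be the $l$-th summand with $\vz_{l+1}$ replaced by $\vz$, so that $R_0=\Psi(\vz)$. By the fundamental theorem of calculus on the segment from $\vz_{l+1}$ to $\vz$, $R_l$ equals the $l$-th summand plus $R_{l+1}$. Finally $R_q=0$, since one of the vectors $\vz-\vz_1,\dots,\vz-\vz_q$ is zero.
\end{proof}

\begin{lemma}[Sample covariance]\label{lem:bernstein}
Let $\vg,\vg_1,\dots,\vg_n\in\R^N$ be i.i.d., with $\E\vg\vg^\top\preceq\bI_N$ and $\|\vg\|_2^2\le L$ for some $L\ge1$. For $0<\epsilon<1$,
\[
\sP\Big(\Big\|\frac1n\sum_{\mu=1}^n\vg_\mu\vg_\mu^\top-\E\vg\vg^\top\Big\|_\op\ge\epsilon\Big)\le2Ne^{-n\epsilon^2/(4L)}.
\]
\end{lemma}
\begin{proof}
This is the matrix Bernstein inequality \cite[Theorem 1.4]{Tro12}. Each centered summand has norm at most $L$, and so does its second moment.
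\end{proof}

\section{Proof of Theorem \ref{thm:ineq}}

In this section, $c,C>0$ depend only on $k$ and $m$. Write
\[
\vp_i=(\vw_i,b_i),\qquad L_i(\vx)=\vw_i^\top\vx-b_i,\qquad D_{ij}=\min\{\|\vp_i-\vp_j\|_2,\|\vp_i+\vp_j\|_2\}.
\]
The function $D$ satisfies the triangle inequality, and $D_{ij}\ge\big||b_i|-|b_j|\big|$. Since $(-z)_+=z_+-z$, replacing $\vp_i$ by $-\vp_i$ only changes the affine term in the expression for $f$. It also preserves the hypotheses.

\paragraph{Step 1: Clusters.}
Put $\Lambda=520\,m\,9^m$, $r_0=h/(m\log N)$ and $r_{q+1}=r_q/(m\Lambda^2)$. At level $q$, consider the graph on $[N]$ that joins $i$ and $j$ when $D_{ij}\le r_q$. Its components have at most $m$ elements. Otherwise there would be a connected set of $m+1$ indices, with diameter at most $mr_0\le h$, contrary to the assumption on the biases.

For a given $i$, the components containing $i$ at levels $0,1,\dots,m$ are nested, and their sizes lie in $[m]$. So there is a least $q<m$ for which the components at levels $q$ and $q+1$ coincide. Call this set $I$ the cluster of $i$, and let $\tau_I=r_q/\Lambda$. Every element of $I$ has the same components as $i$ at levels $0,\dots,q+1$, and hence the same cluster. Thus the clusters partition $[N]$. They satisfy $|I|\le m$ and
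\begin{equation}\label{eq:cluster}
D_{ij}\le\frac{\tau_I}{\Lambda}\quad(i,j\in I),\qquad
D_{ij}>\Lambda\tau_I\quad(j\in I,\ i\notin I),\qquad
\frac{ch}{\log N}\le\tau_I\le\frac{h}{\Lambda\log N}.
\end{equation}
Write $I(i)$ for the cluster of $i$. In each cluster $I$ choose a center $j$, and change signs so that $\|\vp_i-\vp_j\|_2\le\tau_I/\Lambda$ for all $i\in I$.

\paragraph{Step 2: Segments that meet only one cluster.}
Fix a cluster $I$ with center $j$, and write $(\vw,b)=\vp_j$ and $\tau=\tau_I$. Decompose
\[
\vx=\vx^\circ+\xi\vw,\qquad \vx^\circ=\vx_\perp+b\vw,\qquad \vx_\perp\perp\vw .
\]
Then $\xi=L_j(\vx)$ is independent of $\vx_\perp$, and its density is at least $\gamma(3)$ on $[-\tau,\tau]$. Let $G_I$ be the set of $\vx_\perp$ for which
\[
|L_i(\vx^\circ)|\le\tau/4\quad\text{for all }i\in I,\qquad
|L_i(\vx^\circ)|>\tau+\tau_{I(i)}\quad\text{for all }i\notin I .
\]
We claim that
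\begin{equation}\label{eq:good}
\sP(\vx_\perp\notin G_I)\le9^{-m}/4 .
\end{equation}

For $i\in I$ we have $L_i(\vx^\circ)=(\vw_i-\vw)^\top\vx^\circ-(b_i-b)$. As $|b|\le2$,
\begin{equation}\label{eq:second}
\E L_i(\vx^\circ)^2\le6\|\vp_i-\vp_j\|_2^2\le6\tau^2/\Lambda^2 .
\end{equation}
So the conditions for $i\in I$ fail with total probability at most $96m/\Lambda^2$.

For $i\notin I$, let $\varrho=\vw_i^\top\vw$. Then $L_i(\vx^\circ)\sim\normal(\mu,v^2)$ with $\mu=b\varrho-b_i$ and $v^2=1-\varrho^2$. To compare these with $D_{ij}$, we may assume $\varrho\ge0$. In that case $\|\vw_i-\vw\|_2\le\sqrt2\,v$ and $|b_i-b|\le|\mu|+2v$, so $D_{ij}\le5\max\{|\mu|,v\}$. By Lemma~\ref{lem:gauss}(d), the condition for $i$ fails with probability at most
\[
10(\tau+\tau_{I(i)})/D_{ij}.
\]
At most $2m$ indices have $\big||b_i|-|b|\big|\le h$. Each contributes at most $20/\Lambda$, by \eqref{eq:cluster} applied to both $I$ and $I(i)$. For each integer $q\ge1$, at most $2m$ indices have $qh<\big||b_i|-|b|\big|\le(q+1)h$. Each of these contributes at most $20/(q\Lambda\log N)$. At most $N$ values of $q$ occur, so the total failure probability is at most
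\[
\frac{96m}{\Lambda^2}+\frac{40m}{\Lambda}+\frac{40m(1+\log N)}{\Lambda\log N}\le\frac{130m}{\Lambda}=\frac{9^{-m}}4 .
\]
This proves \eqref{eq:good}.

Let $R_I=\{\vx:\vx_\perp\in G_I,\ |\xi|\le\tau\}$. For $\vx\in R_I$ and $i\notin I$ we have $|L_i(\vx)|>\tau_{I(i)}$. In particular, no neuron outside $I$ has a kink in $R_I$. Taking $i$ to be the center of another cluster shows that the sets $R_I$ are disjoint. Therefore
\begin{equation}\label{eq:disjoint}
\sum_I\|f\mathbf 1_{R_I}\|^2\le\|f\|^2 .
\end{equation}

\paragraph{Step 3: Moments of a cluster.}
For $i\in I$, we have $\varrho_i=\vw_i^\top\vw\ge1/2$. Define
\[
\tilde a_i=a_i\varrho_i,\qquad \ve_i=\vw_i/\varrho_i-\vw,\qquad e_{i,0}=b-b_i/\varrho_i,\qquad \vz_i=(\ve_i,e_{i,0}).
\]
Then $\ve_i\perp\vw$, and
\[
a_i(L_i(\vx))_+=\tilde a_i(\xi+Y_i)_+,\qquad\text{where } Y_i=\ve_i^\top\vx_\perp+e_{i,0}=L_i(\vx^\circ)/\varrho_i .
\]
By \eqref{eq:second}, $\|\vz_i\|_2^2=\E Y_i^2\le\tau^2$.

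Fix $\vx_\perp\in G_I$. Then $|Y_i|\le\tau/2$ for $i\in I$. On $(-\tau,\tau)$, the second derivative of $f$ in $\xi$ is the measure $\sum_{i\in I}\tilde a_i\delta_{-Y_i}$. Let $\chi$ be a fixed smooth function supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. For $0\le l<m$, integration by parts gives
\[
Q_l(\vx_\perp):=\sum_{i\in I}\tilde a_iY_i^l=\int_{-\tau}^{\tau}f(\vx^\circ+\xi\vw)\,\frac{d^2}{d\xi^2}\Big[(-\xi)^l\chi(\xi/\tau)\Big]d\xi .
\]
By the Cauchy--Schwarz inequality and the lower bound on the density of $\xi$,
\[
\E\big[Q_l^2\mathbf 1_{G_I}\big]\le C\tau^{2l-3}\|f\mathbf 1_{R_I}\|^2 .
\]
The sum defining $Q_l$ is a polynomial of degree at most $l$ on all of $\vw^\perp$. By Lemma~\ref{lem:gauss}(c) and \eqref{eq:good},
\[
\E\big[Q_l^2\mathbf 1_{G_I^c}\big]\le3^l\,\E Q_l^2\cdot\sP(G_I^c)^{1/2}\le\tfrac12\E Q_l^2 .
\]
Hence $\E Q_l^2\le C\tau^{2l-3}\|f\mathbf 1_{R_I}\|^2$.

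Let $V=\operatorname{span}\{\ve_i:i\in I\}$, and let $\bT_l=\sum_{i\in I}\tilde a_i\vz_i^{\otimes l}$. This is a symmetric tensor on $V\times\R$, and $Q_l(\vx_\perp)$ is its inner product with $(\vx_\perp,1)^{\otimes l}$. The linear map from symmetric tensors to these polynomials is injective, and $\dim V\le m$. By equivalence of norms in bounded dimension,
\begin{equation}\label{eq:moments}
\|\bT_l\|_{\rm F}\le C\tau^{l-3/2}\|f\mathbf 1_{R_I}\|,\qquad 0\le l<m .
\end{equation}

\paragraph{Step 4: From moments to correlation.}
For $\vz=(\ve,e_0)\in V\times\R$, let
\[
\Psi(\vz)=\E\big[\big((\vw+\ve)^\top\vx-b+e_0\big)_+H_k(\vu^\top\vx)\big].
\]
The cluster $I$ contributes $\sum_{i\in I}\tilde a_i\Psi(\vz_i)$ to $\langle f,H_k(\vu^\top\vx)\rangle$. By Lemma~\ref{lem:gauss}(b), $\Psi(\vz)$ is $((\vw+\ve)^\top\vu)^k$ times a fixed smooth function of $(1+\|\ve\|_2^2,\,b-e_0)$. On the ball $\|\vz\|_2\le\tau$ we have $|(\vw+\ve)^\top\vu|\le t+h$. Since $\tau\le h\le1$, the product rule gives, on this ball and for $l<m$,
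\begin{equation}\label{eq:deriv}
\tau^l\|D^l\Psi(\vz)\|_{\rm F}\le C\tau^l(t+h)^{(k-l)_+}\le C(t+h)^k .
\end{equation}

Number the elements of $I$ as $1,\dots,|I|$. Apply Lemma~\ref{lem:kergin} at each $\vz_i$, and sum with the weights $\tilde a_i$. The $l$-th term pairs an integral of $D^l\Psi$ with the tensor
\[
\sum_{i\in I}\tilde a_i(\vz_i-\vz_1)\otimes\dots\otimes(\vz_i-\vz_l).
\]
Expanding the product and using \eqref{eq:moments}, the norm of this tensor is at most
\[
\sum_{l'=0}^l\binom{l}{l'}\tau^{l-l'}\|\bT_{l'}\|_{\rm F}\le C\tau^{l-3/2}\|f\mathbf 1_{R_I}\| .
\]
With \eqref{eq:deriv} and \eqref{eq:cluster}, we obtain
\[
\Big|\sum_{i\in I}\tilde a_i\Psi(\vz_i)\Big|\le C(t+h)^k\Big(\frac{\log N}{h}\Big)^{3/2}\|f\mathbf 1_{R_I}\| .
\]
There are at most $N$ clusters, so \eqref{eq:disjoint} gives $\sum_I\|f\mathbf 1_{R_I}\|\le\sqrt N\|f\|$. The affine term of $f$ is orthogonal to $H_k(\vu^\top\vx)$, because $k\ge2$. Summing over the clusters proves the theorem. \qed

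\section{Proofs of Corollary \ref{cor:random} and Theorem \ref{thm:lower}}

Write $\bar\vw_i=\vw_i/\|\vw_i\|_2$, $\bar b_i=b_i/\|\vw_i\|_2$ and $\bar a_i=a_i\|\vw_i\|_2$. Up to an additive constant, $f_{\va}(\vx)=\sum_i\bar a_i(\bar\vw_i^\top\vx-\bar b_i)_+$.

\subsection{Proof of Corollary \ref{cor:random}}

The variables $|\bar b_i|\in[0,2]$ are independent, with densities at most $4A$. Take $h=N^{-1-\delta/4}/A$ and $m=\lceil8/\delta\rceil$. If an interval of length $h$ contains $m+1$ of them, then $m$ of them exceed another one by at most $h$. This has probability at most
\[
N^{m+1}(4Ah)^m\le4^m/N .
\]
Outside this event, Theorem~\ref{thm:ineq} gives the claimed bound with $CN^{4+3\delta/4}\log^3N$ in place of $N^{4+\delta}$. This is smaller than $N^{4+\delta}$ for large $N$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Write $H_k^\star(\vx)=H_k(\vbeta_\star^\top\vx)$. For each finite set $S$ of degrees, Bessel's inequality gives
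\begin{equation}\label{eq:bessel}
\|f_\star-f\|^2\ge\sum_{k\in S}\big(k!\,c_{\star,k}^2-2c_{\star,k}\langle f,H_k^\star\rangle\big).
\end{equation}
To prove a lower bound $\mathcal E(\Gamma)-o_\sP(1)$, it is therefore enough to show that $\langle f,H_k^\star\rangle\to_P0$ for each fixed $k$ with $k(1-2\alpha)>\Gamma$. Every such $k$ is at least $2$. In (a) and (c), the infimum is attained at the orthogonal projection $f_{\va}$ of $f_\star$ onto the span of the features, and $\|f_{\va}\|\le c_\star$.

Fix a small $\delta>0$, and put $t=4n^{\alpha-1/2+\delta}$. Since $\vbeta_\star$ is uniform and independent of $\bW_0$, we have $\max_i|\vw_{0,i}^\top\vbeta_\star|=O_\sP(\sqrt{\log n/n})$. By Condition~\ref{cond:update}, with high probability, $\frac12\le\|\vw_i\|_2\le2$ and $|\bar\vw_i^\top\vbeta_\star|\le t$ for all $i$.

\paragraph{Part (a).}
Apply Corollary~\ref{cor:random} conditionally on $(\bW,\vbeta_\star)$, with $A=1$. With high probability,
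\[
\langle f_{\va},H_k^\star\rangle^2\le Cn^{4-k(1-2\alpha)+(2k+1)\delta}.
\]
This tends to zero if $k(1-2\alpha)>4$ and $\delta$ is small enough.

\paragraph{Part (b).}
The function $\gamma H_{k-2}$ is bounded. So Lemma~\ref{lem:gauss}(b) gives, for every $\va$,
\begin{equation}\label{eq:norm}
\langle f_{\va},H_k^\star\rangle^2\le Ct^{2k}\|\va\|_1^2\le CNt^{2k}\|\va\|_2^2 .
\end{equation}
Comparing $\hat\va$ with $0$ in \eqref{eq:ridge} shows that $\lambda\|\hat\va\|_2^2=O_\sP(1)$. Taking $\delta$ small, we conclude that
\begin{equation}\label{eq:vanish}
\langle f_{\hat\va},H_k^\star\rangle\to_P0\qquad\text{whenever }k(1-2\alpha)>1+\kappa .
\end{equation}

\paragraph{Part (c).}
Now $\max_{i\ne j}|\bar\vw_i^\top\bar\vw_j|\le Ct$ with high probability. Fix $q\ge2$ such that $Nt^q\to0$. For $r\in\{q,q+1\}$, the matrix $[(\bar\vw_i^\top\bar\vw_j)^r]_{i,j}$ is then at least $\frac12\bI_N$, by diagonal dominance. Keeping only the Hermite components of degrees $q$ and $q+1$, Lemma~\ref{lem:gauss} gives
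\[
\|f_{\va}\|^2\ge\frac12\sum_{i=1}^N\bar a_i^2\,\gamma(\bar b_i)^2\Big(\frac{H_{q-2}(\bar b_i)^2}{q!}+\frac{H_{q-1}(\bar b_i)^2}{(q+1)!}\Big)\ge c\|\va\|_2^2 .
\]
The last step holds because $|\bar b_i|\le2$ and consecutive Hermite polynomials have no common zero. Thus $\|\va\|_2=O_\sP(1)$, and the bound \eqref{eq:norm} tends to zero when $k(1-2\alpha)>1$ and $\delta$ is small. \qed

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:staircase}}

In this section $t=\eta/\sqrt N\asymp n^{\alpha-1/2}$. Constants $C$ may depend on all the fixed parameters, including $M$. The constant $C_0$ does not depend on $M$.

\subsection{The Gradient Step}

The classes $(j,\nu)$ and $(j,-\nu)$ have the same size, so $f_0\equiv0$. By \eqref{eq:step}, each neuron of the class $(j,\nu)$ has weight vector $\vomega_j+\nu t\vv_j$, where almost surely
\[
\vv_j=\frac{\vbeta+\vdelta_j}{2},\qquad
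\vbeta=\frac1n\sum_{\mu=1}^ny_\mu\vx_\mu,\qquad
\vdelta_j=\frac1n\sum_{\mu=1}^ny_\mu\operatorname{sign}(\vomega_j^\top\vx_\mu)\,\vx_\mu .
\]
The next lemma is a version, for finitely many directions, of computations in \cite{BES22,DKL23,CPD24}.

\begin{lemma}\label{lem:geometry}
Let $B=(c_{\star,1}^2+\phi s^2)^{1/2}$. Then $\|\vbeta\|_2\to_PB$, $\vbeta^\top\vbeta_\star\to_Pc_{\star,1}$ and $\|\vdelta_j\|_2^2\to_P\phi s^2$. Every other inner product between two different vectors among $\vbeta_\star,\vbeta,\vomega_1,\dots,\vomega_M,\vdelta_1,\dots,\vdelta_M$ tends to zero in probability.
\end{lemma}
\begin{proof}
Condition on $\vbeta_\star,\vomega_1,\dots,\vomega_M$, whose Gram matrix tends to the identity. Let $\Pi$ be the projection onto their span. Each of $\vbeta,\vdelta_1,\dots,\vdelta_M$ has the form $n^{-1}\sum_\mu y_\mu\chi(\vx_\mu)\vx_\mu$, where $\chi(\vx)$ is $1$ or $\operatorname{sign}(\vomega_j^\top\vx)$.

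By Chebyshev's inequality, the inner products of such a vector with $\vbeta_\star$ and $\vomega_{j'}$ are within $o_\sP(1)$ of their means. By dominated convergence, the limits of these means can be computed as if $\vbeta_\star^\top\vx,\vomega_1^\top\vx,\dots,\vomega_M^\top\vx$ were independent. The limits are $c_{\star,1}\E\chi$ and $\E y\cdot\E[\chi(\vx)\vomega_{j'}^\top\vx]=0$, respectively. This determines the components in the range of $\Pi$.

Now condition also on all $\Pi\vx_\mu$ and $y_\mu$. The components orthogonal to the range of $\Pi$ are jointly Gaussian and centered, and i.i.d.\ across their $d-M-1$ coordinates. The covariance in each coordinate is
\[
n^{-2}\sum_\mu y_\mu^2\chi(\vx_\mu)\chi'(\vx_\mu)=n^{-1}\big(s^2\,\mathbf 1\{\chi=\chi'\}+o_\sP(1)\big).
\]
So their Gram matrix tends to $\phi s^2\bI_{M+1}$. Adding the two components proves the lemma.
\end{proof}

Let $\Delta=(\log n)^2/n$. We work on the event on which the following hold:
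\begin{itemize}
\item $\frac12\le\|\vw_i\|_2\le2$ for all $i$, and $\|\vv_j\|_2\le C$ for all $j$;
\item each subinterval of $[-1,1]$ of length $\Delta$ contains a bias from every class;
\item each interval of length $r\ge\Delta$ contains at most $Cnr$ biases.
\end{itemize}
This event has high probability, by Lemma~\ref{lem:geometry} and by Chernoff bounds on a grid of spacing about $\Delta/2$.

\subsection{A Readout with Small Penalized Error}

\begin{lemma}\label{lem:approx}
There is a readout $\va^*$ with $\Lte(\va^*)+\lambda\|\va^*\|_2^2\le\mathcal L_K+C_0/M+o_\sP(1)$.
\end{lemma}
\begin{proof}
Fix $0\le k\le K$. Choose a smooth function $g_k$, supported in $(-\frac12,\frac12)$, such that $\E g_k^{(k)}(Z)=\E[g_k(Z)H_k(Z)]=1$ for $Z\sim\normal(0,1)$.

Interpolate $g_k$ linearly between the biases of one class, and extend the interpolant by zero. It has the form $\sum_ia_i(z-b_i)_+$, where $a_i$ is the change of slope at $b_i$. We have $|a_i|\le C\Delta$, and the interpolation error is at most $C\Delta^2$ on all of $\R$. Also $\sum_ia_i=0$, so the interpolant equals $\sum_ia_i\sigma(z-b_i)$.

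Write $\xi_j=\vomega_j^\top\vx$ and $\zeta_j=\vv_j^\top\vx$. For $j\in[M]$ and $0\le\nu\le k$, give the class $(j,\nu)$ its interpolation weights multiplied by $(-1)^{k-\nu}\binom k\nu t^{-k}/M$. Give all other neurons weight zero. The resulting readout $\va^{(k)}$ satisfies
\begin{align*}
f_{\va^{(k)}}(\vx)&=\frac1M\sum_{j=1}^Mt^{-k}\sum_{\nu=0}^k(-1)^{k-\nu}\binom k\nu g_k(\xi_j+\nu t\zeta_j)+O(t^{-k}\Delta^2)\\
&=\frac1M\sum_{j=1}^M\Big(g_k^{(k)}(\xi_j)\,\zeta_j^k+O(t|\zeta_j|^{k+1})\Big)+O(t^{-k}\Delta^2),
\end{align*}
by Taylor's theorem. Since $k(1-2\alpha)<1+\kappa<4$, we have
\[
t^{-k}\Delta^2\to0,\qquad
\lambda\|\va^{(k)}\|_2^2\le C\lambda t^{-2k}N\Delta^2\le Cn^{k(1-2\alpha)-1-\kappa}(\log n)^4\to0 .
\]

By Lemma~\ref{lem:geometry}, the covariance of the Gaussian vector $(\vbeta_\star^\top\vx,(\xi_j,\zeta_j)_{j\le M})$ converges in probability to that of $(Z_\star,(X_j,V_j)_{j\le M})$, where
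\[
Z_\star=\rho Z+\sqrt{1-\rho^2}\,Z',\qquad V_j=\tfrac12\big(BZ+s\sqrt\phi\,X_j'\big),
\]
and $Z,Z',X_j,X_j'$ are independent standard Gaussians. Let $U_k=M^{-1}\sum_jg_k^{(k)}(X_j)V_j^k$. Given $(Z,Z')$, the summands are i.i.d.\ with mean $P_k(Z)=\E[V_1^k\mid Z]$. This is a polynomial of degree exactly $k$, because $B>0$. So there are constants $\theta_0,\dots,\theta_K$, independent of $M$, such that
\[
\sum_{k=0}^K\theta_kP_k=p:=\sum_{k=1}^Kc_{\star,k}\rho^kH_k .
\]
By Lemma~\ref{lem:gauss}(a) and the conditional independence,
\[
\E\Big(\sigma_\star(Z_\star)-\sum_k\theta_kU_k\Big)^2
=\E\big(\sigma_\star(Z_\star)-p(Z)\big)^2+\frac{C_0}{M}
=\mathcal L_K-\sigma_\ep^2+\frac{C_0}M,
\]
where $C_0=\E\operatorname{Var}\big(\sum_k\theta_kg_k^{(k)}(X_1)V_1^k\mid Z\big)$. The Gaussian expectation of a continuous function of polynomial growth is continuous in the covariance. Hence $\va^*=\sum_k\theta_k\va^{(k)}$ has the stated property.
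\end{proof}

\subsection{A Pointwise Bound for the Network}

Let $E$ be the span of the weight vectors, so that $\dim E\le2M$. Let $\vx_E$ be the projection of $\vx$ onto $E$. Put $h=n^{-(1+\kappa)/4}$. Since $\kappa<3$, we have $h\ge\Delta$ for large $n$. The proof below uses the classical fact that a sum of ridge functions is annihilated by a product of difference operators \cite{DS84}.

\begin{lemma}\label{lem:pointwise}
For all $\va\in\R^N$ and $\vx\in\R^d$,
\[
f_{\va}(\vx)^2\le Ch^{-1}e^{C\|\vx_E\|_2}\big(\|f_{\va}\|^2+\lambda\|\va\|_2^2\big).
\]
\end{lemma}
\begin{proof}
The function $f=f_{\va}$ depends only on $\vx_E$, so we work in $E$. Grouping the neurons into their $P=M(2K+1)$ classes gives
\[
f=\sum_{p=1}^PF_p,\qquad F_p(\vx)=G_p(\ve_p^\top\vx).
\]
Here $\ve_p$ is a unit vector, and $G_p$ is piecewise linear with kinks in $[-2,2]$. An interval of length $2h$ contains at most $Cnh$ kinks. By the Cauchy--Schwarz inequality, the total variation of $G_p'$ on such an interval is at most $C\sqrt{nh}\,\|\va\|_2$. Let $R_0=4P+8$ and $\Phi(R)=\sup_{\|\vx\|_2\le R}|f(\vx)|$.

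\emph{The bound on a fixed ball.}
Let $\bm Y_1,\dots,\bm Y_P$ be independent, with $\bm Y_p$ uniform on the cylinder
\[
\big\{\vy\in E:\ |\ve_p^\top\vy|\le h,\ \|\vy-(\ve_p^\top\vy)\ve_p\|_2\le1\big\}.
\]
Define $A_pF(\vx)=\E F(\vx+\bm Y_p)$. These operators commute and do not increase the supremum norm. As $\bm Y_p$ is symmetric, the bound on the variation of $G_p'$ gives
\[
\|(1-A_p)F_p\|_\infty\le Ch\sqrt{nh}\,\|\va\|_2=Ch^{-1/2}\sqrt\lambda\,\|\va\|_2 ,
\]
where we used $nh^4=\lambda$. So $\prod_p(1-A_p)f$ obeys the same bound, with a larger constant.

Expand this product at a point $\vx$ with $\|\vx\|_2\le R_0$. One term is $f(\vx)$. Each other term is $\pm\E f(\vx+\sum_{p\in S}\bm Y_p)$ for a non-empty set $S$. The sum $\sum_{p\in S}\bm Y_p$ has norm at most $2P$ and density at most $C/h$ on $E$. The Gaussian density on $E$ is bounded below on the ball of radius $R_0+2P$. By Jensen's inequality, each such term is at most $Ch^{-1/2}\|f\|$ in absolute value. Therefore
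\begin{equation}\label{eq:ball}
\Phi(R_0)\le Ch^{-1/2}\big(\|f\|+\sqrt\lambda\,\|\va\|_2\big).
\end{equation}

\emph{Growth outside the ball.}
Let $\|\vx\|_2=R\ge R_0$. For each $p$, choose a unit vector $\vy_p$ as follows.
\begin{itemize}
\item If $|\ve_p^\top\vx|\le R/2$, let $-\vy_p$ be the normalized projection of $\vx$ onto $\ve_p^\perp$. Then $F_p$ is constant in the direction $\vy_p$.
\item Otherwise, let $\vy_p=-\vx/R$. In this case $F_p$ is affine within distance $2P$ of $\vx$, because $R/2-2P>2$.
\end{itemize}
In both cases $\vy_p^\top\vx\le-\sqrt3R/2$. Let $T_pF(\vx)=F(\vx+\vy_p)$. By the choice of the $\vy_p$, the function $\prod_p(1-T_p)^2f$ vanishes at $\vx$.

This expresses $f(\vx)$ as a linear combination of the values $f(\vx+\sum_pn_p\vy_p)$, where $n_p\in\{0,1,2\}$ and $q=\sum_pn_p\ge1$. The absolute values of the coefficients sum to at most $4^P$. Since $q\le2P\le R/2$,
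\[
\Big\|\vx+\sum_pn_p\vy_p\Big\|_2^2\le R^2-\sqrt3\,qR+q^2\le R^2-qR\le(R-\tfrac12)^2 .
\]
Hence $\Phi(R+\frac12)\le4^P\Phi(R)$ for all $R\ge R_0$. Iterating this bound and using \eqref{eq:ball} proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Upper bound.}
We compare ridge regression with its population version through leverage scores, as in \cite{HKZ14}. Condition on $\vbeta_\star$, $\bW$ and the biases. Let $\vf(\vx)=(\sigma(\vw_i^\top\vx-b_i))_{i\le N}$, and define
\[
\bSigma_\lambda=\E\vf\vf^\top+\lambda\bI_N,\qquad \vg(\vx)=\bSigma_\lambda^{-1/2}\vf(\vx),\qquad \lev(\vx)=\|\vg(\vx)\|_2^2 .
\]
Then $\E\vg\vg^\top+\lambda\bSigma_\lambda^{-1}=\bI_N$. By Lemma~\ref{lem:pointwise},
\[
\lev(\vx)=\sup_{\va\ne0}\frac{f_{\va}(\vx)^2}{\va^\top\bSigma_\lambda\va}\le Ch^{-1}e^{C\|\vx_E\|_2}.
\]

Let $\Omega=\{\vx:\|\vx_E\|_2\le(\log n)^{2/3}\}$. On $\Omega$ we have $\lev(\vx)\le n^{(1+\kappa)/4+o(1)}$, and $(1+\kappa)/4<1$. Because $\dim E\le2M$, both $n\,\sP(\Omega^c)$ and $\E[\lev(\vx)\mathbf 1_{\Omega^c}]$ tend to zero. Apply Lemma~\ref{lem:bernstein} to $\vg\mathbf 1_\Omega$. Writing $\vg_\mu=\vg(\vx_\mu)$ and summing over the second half of the data, we obtain
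\[
\Big\|\frac1n\sum_\mu\vg_\mu\vg_\mu^\top+\lambda\bSigma_\lambda^{-1}-\bI_N\Big\|_\op\to_P0 .
\]
Moreover, $\|\E[y\vg]\|_2\le s$, and
\[
\E\Big\|\frac1n\sum_\mu y_\mu\vg_\mu-\E[y\vg]\Big\|_2^2\le\frac{\E[y^2\lev(\vx)]}{n}\le\frac{C}{nh}\to0 .
\]
By the normal equations for \eqref{eq:ridge},
\[
\bSigma_\lambda^{1/2}\hat\va=\Big(\frac1n\sum_\mu\vg_\mu\vg_\mu^\top+\lambda\bSigma_\lambda^{-1}\Big)^{-1}\frac1n\sum_\mu y_\mu\vg_\mu .
\]
The three preceding bounds thus give $\|\bSigma_\lambda^{1/2}\hat\va-\E[y\vg]\|_2\to_P0$.

The penalized test error $J(\va)=\Lte(\va)+\lambda\|\va\|_2^2$ satisfies
\[
J(\va)=\min J+\big\|\bSigma_\lambda^{1/2}\va-\E[y\vg]\big\|_2^2 .
\]
Therefore $\Lte(\hat\va)\le J(\hat\va)\le J(\va^*)+o_\sP(1)$, and Lemma~\ref{lem:approx} gives the upper bound.

\paragraph{Lower bound.}
Let $E'$ be the span of $\vbeta$, the $\vomega_j$ and the $\vdelta_j$. By Lemma~\ref{lem:geometry}, the projection of $\vbeta_\star$ onto $E'$ has norm $\rho_n\to_P|\rho|$. The conditional expectation of $H_k^\star$ given $\vx_{E'}$ has squared norm $k!\,\rho_n^{2k}$.

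The function $f_{\hat\va}$ and each of its Hermite components depend only on $\vx_{E'}$. So the degree-$k$ component of $f_\star-f_{\hat\va}$ has squared norm at least $k!\,c_{\star,k}^2(1-\rho_n^{2k})$. We use this for $k\le K$. For $k>K$ we have $k(1-2\alpha)>1+\kappa$, and \eqref{eq:vanish} shows that the squared norm is at least $k!\,c_{\star,k}^2-o_\sP(1)$. Sum these bounds over $k\le k_0$, and let $k_0\to\infty$ after $n\to\infty$. This gives $\Lte(\hat\va)\ge\mathcal L_K-o_\sP(1)$. \qed

\subsection{Proof of Corollary \ref{cor:staircase}}

Part (a) combines parts (a) and (b) of Theorem~\ref{thm:lower}. For (b), let $\kappa'=\kappa$ if $\kappa<3$. Otherwise, take $\kappa'<3$ so close to $3$ that $K<\frac{1+\kappa'}{1-2\alpha}<K+1$. Apply Theorem~\ref{thm:upper} with $\lambda=n^{-\kappa'}$, and note that
\[
\mathcal L_K=\mathcal E(\Gamma)+\sum_{k=1}^Kk!\,c_{\star,k}^2(1-\rho^{2k}).
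\]
This proves (b). \qed

\end{document}
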